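\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\zb}{\bm{z}}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Converse Theorems for the BiLipREN: From Robust Invertibility to Cascades of Monotone Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
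\maketitle

\begin{abstract}
Zhang, Wang and Manchester showed that a strong monotonicity inequality, certified for recurrent equilibrium networks by a linear matrix inequality (LMI), is sufficient for robust invertibility. Their BiLipREN is a cascade of such layers. This paper proves converse theorems for contracting state-space systems with globally Lipschitz maps. We first allow the layers to be causal and periodic in time. A system with scalar input and output is then robustly invertible if and only if it is exactly a finite cascade of monotone layers, and if and only if it is a limit of LMI-certified cascades of fixed depth, period and monotonicity margin. The limit is uniform over all time on bounded inputs. The same holds for vector signals whenever the feedthrough map is a composition of $k$ uniformly strongly monotone Lipschitz maps and an orthogonal matrix. In that case, for bounded inputs and initial states, $2k+1$ periodic layers achieve any accuracy, and they give an exact factorization if the system is $C^1$. For scalar signals this is three layers, and we show that two do not suffice even for approximation. Finally, in any dimension and without the feedthrough hypothesis, the original time-invariant BiLipREN approximates every robustly invertible $C^1$ system started at rest, on bounded inputs, with depth and certified bounds independent of the accuracy.
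\end{abstract}

\begin{IEEEkeywords}
Stability of Nonlinear Systems, Contraction Theory, System Inversion, Incremental Passivity, Neural Networks.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{model} used for feedforward compensation, internal model control or signal generation is often run in both directions, and it should be stable in both. One can guarantee this by assembling the model from layers that are easy to invert. The guarantee is then only useful for those plants that the layers are able to represent.

In this paper we study which plants can be represented by strongly monotone layers, and how many layers are needed.

\subsection{Certified Invertible Models}
Zhang, Wang and Manchester \cite{zwm,zwmconf} introduced robust invertibility of nonlinear dynamics. They proved that it follows from one dissipation inequality expressing strong input-output monotonicity \cite[Thm.~2]{zwm}. Their main theorem \cite[Thm.~3]{zwm} certifies this inequality for a recurrent equilibrium network (REN) \cite{ren} by a linear matrix inequality (LMI). Following the static construction of \cite{bilipnet}, they compose such RENs with orthogonal layers to form the BiLipREN.

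These conditions are sufficient, and a single monotone layer is far from general: a scalar linear one has phase below $\pi/2$ in magnitude. On the expressiveness of dynamic cascades, \cite{zwm} observes that a scalar linear minimum-phase system $\bm G$ is a product of $N$ monotone factors $\bm G^{1/N}$, where $N$ grows with the phase. To our knowledge, no converse has been available for nonlinear dynamics.

\subsection{Factorization and Universal Approximation}
Bartlett, Evans and Long \cite{bel} factor smooth bi-Lipschitz maps of $\R^m$ into near-identity maps on bounded sets, using the rescaling $g(su)/s$. Furuya et al.\ \cite{furuya} obtain monotone factors for neural operators that are compact perturbations of the identity. These works do not address causality or internal stability. Goujon \cite{goujon} and Murari, Furuya and Sch\"onlieb \cite{murari} recently proved that certified $1$-Lipschitz networks are universal for static vector-valued maps. Universality for systems with fading memory goes back to Boyd and Chua \cite{boydchua}, but their approximants need not be invertible.

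\subsection{Periodic Systems}
Our main constructions use layers that vary periodically in time. The usefulness of periodic compensation for time-invariant plants, and its analysis by lifting, are classical \cite{kpt}. We also borrow the dwell-time argument for switched systems \cite{morse}, and exponential weighting and the passivity theorem from input-output theory \cite{dv}. Our use of two staggered families of blocks resembles the factorizations of reversible cellular automata \cite{kari} and of banded matrices with banded inverses \cite{strang}. Those results concern maps of finite range and do not require monotone factors.

\subsection{Contributions}
All results concern contracting systems with globally Lipschitz state and output maps. Approximation is always uniform over the infinite time horizon.
\begin{itemize}
\item We show that robust invertibility is equivalent to a lower bound on the incremental gain. Contraction of the inverse, a hypothesis in \cite[Thm.~1]{zwm}, follows from this bound (Theorem~\ref{thm:char}).
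\item We show that the conditions of \cite[Thms.~2, 3]{zwm}, applied to cascades of periodic layers, characterize robust invertibility: the dissipation inequality does so exactly, and the LMI in the limit (Theorem~\ref{thm:factor}). No smoothness is needed. For vector signals there is a condition on the feedthrough map, which is necessary for the exact statement. For scalar signals it is automatic.
\item On bounded signals we bound the number of periodic layers in terms of the feedthrough map alone. For scalar signals the bound is three, and it is optimal (Theorem~\ref{thm:three}).
\item For $C^1$ systems started at rest, in any dimension, we prove that the time-invariant BiLipREN of \cite{zwm} is universal on bounded inputs, with depth and certified bounds independent of the accuracy (Theorem~\ref{thm:ti}).
\end{itemize}

{\bf Notation.} Signals are indexed by $t=0,1,\dots$ and written in boldface, and $\ell^m$ is the set of all $\R^m$-valued signals. The Euclidean norm is $|\cdot|$, and $|x|_P^2=x^\top Px$. We put $\langle\ub,\vb\rangle_T=\sum_{t\le T}u_t^\top v_t$, $\|\ub\|_T^2=\langle\ub,\ub\rangle_T$, $\|\ub\|_\infty=\sup_t|u_t|$ and $\B_R=\{\ub:\|\ub\|_\infty\le R\}$. The symbol $\Delta$ denotes the difference of a quantity between two points or two trajectories.

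\section{Problem Formulation}
We consider systems
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t),\qquad y_t=h(x_t,u_t),
\end{equation}
with $x_t\in\R^n$ and $u_t,y_t\in\R^m$. The map $\ub\mapsto\yb$ with $x_0=a$ is denoted by $\G_a$.

\begin{asm}\label{asm}
There are $\gamma,\kappa\ge1$ and $\alpha\in(0,1)$ such that $|\Delta f|,|\Delta h|\le\gamma(|\Delta x|+|\Delta u|)$ everywhere, and any two trajectories with the same input satisfy $|\Delta x_t|\le\kappa\alpha^t|\Delta x_0|$.
\end{asm}

Every system certified by \cite[Thms.~2, 3]{zwm} satisfies this assumption. If each $h(x,\cdot)$ is a bijection with inverse $h^{-1}(x,\cdot)$, the inverse system is
\begin{equation}\label{eq:inv}
x_{t+1}=f\bigl(x_t,h^{-1}(x_t,y_t)\bigr),\qquad u_t=h^{-1}(x_t,y_t).
\end{equation}

\begin{defn}[Robust invertibility \cite{zwm}]
System \eqref{eq:sys} is \emph{robustly invertible} if \eqref{eq:inv} exists and, for some constant $C$,
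\begin{equation}\label{eq:ri}
\begin{aligned}
\|\G_b^{-1}(\G_a(\ub)+\Delta\yb)-\ub\|_T&\le C(|a-b|+\|\Delta\yb\|_T),\\
\|\G_a(\G_b^{-1}(\yb)+\Delta\ub)-\yb\|_T&\le C(|a-b|+\|\Delta\ub\|_T)
\end{aligned}
\end{equation}
for all signals, all initial states $a,b$ and all $T$.
\end{defn}

\begin{prob}
Determine when a robustly invertible system is a cascade of monotone layers, or a limit of LMI-certified cascades whose certificates do not degenerate.
\end{prob}

\begin{prob}
Determine how many layers are needed to approximate it.
\end{prob}

\section{Background}

\subsection{Contracting Systems}
We use two elementary consequences of contraction.

\begin{lem}\label{lem:iss}
Under Assumption~\ref{asm}, let $(\xb,\ub)$ be a trajectory and $\xb'$ any sequence. Then
\begin{equation}\label{eq:iss}
|x'_t-x_t|\le\kappa\alpha^t|x_0'-x_0|+\kappa\sum_{s<t}\alpha^{t-1-s}\,|x'_{s+1}-f(x'_s,u_s)|.
\end{equation}
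If $\xb'$ is a trajectory with input $\ub'$, the last factor is at most $\gamma|\Delta u_s|$.
\end{lem}
\begin{proof}
Let $\xi^s$ be the state at time $t$ of the solution with input $\ub$ that starts from $x'_s$ at time $s$. Then $\xi^t=x'_t$, and contraction bounds $|\xi^0-x_t|$ and $|\xi^{s+1}-\xi^s|$ by the corresponding terms of \eqref{eq:iss}.
\end{proof}

Taking $\xb'=0$ shows that bounded initial states and inputs produce uniformly bounded states.

\begin{lem}\label{lem:close}
Let $(f^s,h^s)$, $s\in[0,1]$, be $C^1$ systems that satisfy Assumption~\ref{asm} with common constants and whose Jacobians are jointly continuous in $(s,x,u)$. Given a compact set $\mathcal K\subset\R^{n+m}$, $\beta\in(\alpha,1)$ and $\epsilon>0$, there are an integer $J$ and $\epsilon_1>0$ with the following property. Take trajectories of two members with $|s-s'|\le\epsilon_1$, driven by the same input and staying in $\mathcal K$ up to time $t$. If $|x_r-x_r'|\le\epsilon_1$ for $\max(0,t-J)\le r\le t$, then
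\[
\Bigl\|\frac{\partial y_t}{\partial u_r}-\frac{\partial y'_t}{\partial u_r}\Bigr\|\le\epsilon\beta^{t-r}\qquad(0\le r\le t).
\]
\end{lem}
\begin{proof}
For $r<t$, Lemma~\ref{lem:iss} bounds each derivative by $\gamma^2\kappa\alpha^{t-r-1}$. This settles $t-r>J$ when $J$ is large. For $t-r\le J$, each derivative is a product of at most $J+1$ Jacobian blocks of norm at most $\gamma$, evaluated at times in $[r,t]$. Uniform continuity on $[0,1]\times\mathcal K$ gives $\epsilon_1$.
\end{proof}

\subsection{Monotone and Certified Layers}
An \emph{$L$-periodic system} splits its input into consecutive blocks $V=(v_0,\dots,v_{L-1})\in\R^{mL}$. On each block it updates its state and produces $Z=(z_0,\dots,z_{L-1})\in\R^{mL}$ by
\begin{equation}\label{eq:block}
x^+=F(x,V),\qquad z_t=H_t(x,v_0,\dots,v_t),\quad 0\le t<L.
\end{equation}
It stores the current block in addition to $x$. It is causal sample by sample, and as a map on blocks it has the form \eqref{eq:sys}. The case $L=1$ is time-invariant. Write
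\[
\psi_\sigma(V,Z)=2V^\top Z-\sigma|V|^2-\sigma|Z|^2 .
\]

\begin{defn}
System \eqref{eq:block} is a \emph{monotone layer} with \emph{margin} $\sigma>0$ if, for some $P\succ0$ and $\lambda\in(0,1)$, any two points $(x,V)$ satisfy
\begin{equation}\label{eq:diss}
|\Delta x^+|_P^2-\lambda^2|\Delta x|_P^2\le\psi_\sigma(\Delta V,\Delta Z).
\end{equation}
It is a \emph{certified layer} with margin $\sigma$ if it is a REN
\[
(x^+,p,Z)=\mathsf W\,(x,w,V)+\mathsf b,\qquad w=\relu(p),
\]
with weight matrix $\mathsf W$ and bias $\mathsf b$, and there are $P\succ0$ and a diagonal $\Lambda\succ0$ such that
\begin{equation}\label{eq:lmi}
\Phi:=|x|_P^2-|x^+|_P^2+\psi_\sigma(V,Z)-2w^\top\Lambda(p-w)
\end{equation}
is a positive definite quadratic form in the free variables $(x,w,V)$ when $\mathsf b$ is set to zero.
\end{defn}

Condition \eqref{eq:diss} is the hypothesis of \cite[Thm.~2]{zwm} with quadratic storage, and $\Phi\succ0$ is the LMI of \cite[Thm.~3]{zwm}. We have replaced the two monotonicity parameters used there by their minimum. A certified layer is well-posed \cite[Thm.~3]{zwm}, and it is a monotone layer because $\Delta w^\top\Lambda(\Delta p-\Delta w)\ge0$.

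A \emph{cascade of depth $K$} is a composition
\begin{equation}\label{eq:cascade}
\Oc\circ\M_K\circ\cdots\circ\M_1,
\end{equation}
where the $\M_l$ are monotone layers with a common period, and $\Oc(z)=Oz+o$ acts on each sample with $O$ orthogonal. The cascade is \emph{certified} if its layers are. Orthogonal layers between the $\M_l$ would add nothing, since conjugation by $\Oc$ preserves \eqref{eq:diss} and $\Phi\succ0$. Thus the certified cascades with $L=1$ are the ReLU BiLipRENs.

\begin{lem}\label{lem:layer}
A monotone layer has the following properties.
\begin{enumerate}
\item Its maps are globally Lipschitz, each $H_t$ is uniformly strongly monotone in $v_t$, and its inverse is a monotone layer with the same $P,\lambda,\sigma$.
\item From a common initial state, $\|\Delta\zb\|_T\ge\frac\sigma2\|\Delta\vb\|_T$ for all $T$.
\item Let $(\xb,\vb,\zb)$ be a trajectory of a system \eqref{eq:block} whose maps are within $\epsilon$ of those of the layer at all points $(x,V)$ visited. The response $\hat\zb$ of the layer to any $\hat\vb$, from the same initial state, satisfies
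$\|\hat\zb-\zb\|_\infty\le C(\epsilon+\|\hat\vb-\vb\|_\infty)$, where $C$ depends only on $P,\lambda,\sigma,L$.
\end{enumerate}
\end{lem}
\begin{proof}
From \eqref{eq:diss} we get $|\Delta x^+|_P^2+\frac\sigma2|\Delta Z|^2\le\lambda^2|\Delta x|_P^2+\frac2\sigma|\Delta V|^2$. This gives the Lipschitz bounds. In Claim 3 it gives $|\hat x^+-x^+|_P\le\lambda|\hat x-x|_P+C(\epsilon+|\hat V-V|)$, and the claim follows by summing a geometric series.

Varying only $v_t$ in \eqref{eq:diss} gives $2\Delta z_t^\top\Delta v_t\ge\sigma|\Delta v_t|^2$. A continuous strongly monotone map of $\R^m$ is a bijection, so the layer can be inverted sample by sample. The inverse satisfies \eqref{eq:diss} because $\psi_\sigma$ is symmetric.

For Claim 2, causality lets us assume that the two inputs agree after time $T$. Summing \eqref{eq:diss} over blocks gives $2\langle\Delta\zb,\Delta\vb\rangle_T\ge\sigma\|\Delta\vb\|_T^2$.
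\end{proof}

\section{Certified Layers from a Small-Gain Test}\label{sec:tool}
In this section we give a test under which periodic systems can be rescaled into monotone layers and then approximated by certified ones. The approximation preserves causality within each block and keeps the margin fixed.

\subsection{Certified Interpolation}
Let $U,Y$ be matrices with the same number of columns, $S$ a skew-symmetric matrix, $b$ a vector and $\eta>0$. Put $M=U^\top U+Y^\top Y+S+\eta I$ and consider the equilibrium network
\begin{equation}\label{eq:net}
w=\relu(p),\qquad p=w-Mw+2U^\top\xi+b,\qquad \hat e(\xi)=Yw .
\end{equation}
The equation $w=\relu(Dw+b')$ has a unique solution for each $b'$ whenever $2I-D-D^\top\succ0$ \cite{lben}, so \eqref{eq:net} is well-posed. With $b=0$, and with $(\xi,w)$ regarded as free variables,
\begin{equation}\label{eq:sos}
|\xi|^2-|Yw|^2-w^\top(p-w)=|\xi-Uw|^2+\eta|w|^2 .
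\end{equation}
Applying this identity to increments shows that $\hat e$ is $1$-Lipschitz.

\begin{lem}\label{lem:net}
Every $1$-Lipschitz map $e$ from a bounded subset of a Euclidean space into a Euclidean space is a uniform limit of networks \eqref{eq:net}.
\end{lem}
\begin{remark}
This is an equilibrium-network form of the universality theorems of \cite{goujon,murari}, and the interpolant is related to the explicit Kirszbraun extension of \cite{azagra}. We include a proof because we need the strict certificate \eqref{eq:sos}.
\end{remark}
\begin{proof}
Let $0<\epsilon<1$, let distinct points $\xi^1,\dots,\xi^N$ form an $\epsilon$-net of the domain, and put $e^i=(1-\epsilon)e(\xi^i)$. For $i\ne j$,
\[
k_{ij}:=\tfrac12\bigl(|\xi^i-\xi^j|^2-|e^i-e^j|^2\bigr)>0 .
\]
Choose $\eta>0$ below all these numbers. Let $U$ and $Y$ have columns $\xi^i$ and $e^i$, and put $c_i=\frac12(|\xi^i|^2-|e^i|^2)$, $S_{ij}=c_j-c_i$ and $b_i=\eta-2c_i$. If $\xi=\xi^j$ and $w$ is the $j$th unit vector, substitution gives $p_j=1$ and $p_i=\eta-k_{ij}\le0$ for $i\ne j$. Hence this $w$ solves \eqref{eq:net}, and $\hat e(\xi^j)=e^j$. Both $e$ and $\hat e$ are $1$-Lipschitz, so $|\hat e-e|\le\epsilon(2+\sup|e|)$ on the domain.
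\end{proof}

\subsection{Dominant Systems}
Index the variables of \eqref{eq:block} by $\{*,0,\dots,L-1\}$. Given $\theta>0$, put
\[
\xi_*=x,\qquad \xi_t=v_t,\qquad E_*=F,\qquad E_t=\theta H_t-v_t .
\]
Call a pair of indices $(r,s)$ \emph{admissible} unless $0\le r<s$. By causality, $E_r$ depends only on those $\xi_s$ with $(r,s)$ admissible.

\begin{defn}
System \eqref{eq:block} is \emph{dominant} on $\mathcal S\subset\R^n\times\R^{mL}$ if there are $\theta>0$ and a nonnegative matrix $\Gamma$, supported on admissible pairs and with spectral radius below one, such that any two points of $\mathcal S$ satisfy
\begin{equation}\label{eq:dom}
|\Delta E_r|\le\sum_s\Gamma_{rs}|\Delta\xi_s|\qquad\text{for all }r.
\end{equation}
\end{defn}

\begin{prop}\label{prop:tool}
Let $\N_1,\dots,\N_K$ be $L$-periodic systems with state space $\R^n$, with $\N_l$ dominant on $\mathcal S_l$. Consider a family of trajectories of $\N_K\circ\cdots\circ\N_1$ along which each $\N_l$ visits only points of $\mathcal S_l$. There is $\sigma>0$ such that the following hold.
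\begin{enumerate}
\item A cascade of $K+1$ monotone layers reproduces the outputs of the family exactly.
\item For every $\epsilon>0$ and every subfamily with uniformly bounded states and signals, a cascade of $K+1$ certified layers reproduces its outputs within $\epsilon$ at all times.
\end{enumerate}
In both cases the layers have state space $\R^n$, period $L$ and margin $\sigma$. The first $K$ start from the initial states of the $\N_l$, and the last is a static positive periodic gain.
\end{prop}
\begin{proof}
Claim 1): Fix one $\N_l$. Increase $\Gamma$ slightly so that all admissible entries are positive, and choose $\lambda<1$ above its spectral radius. The vectors $\omega=(\lambda I-\Gamma)^{-1}\bm1$ and $\pi=(\lambda I-\Gamma^\top)^{-1}\bm1$ are positive and satisfy $\Gamma\omega\le\lambda\omega$ and $\Gamma^\top\pi\le\lambda\pi$. By \eqref{eq:dom} and the Cauchy--Schwarz inequality,
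\begin{equation}\label{eq:q}
|\Delta E_r|^2\le q_r(\Delta\xi),\qquad q_r(\xi):=\lambda\omega_r\sum_s\frac{\Gamma_{rs}}{\omega_s}|\xi_s|^2 .
\end{equation}
With $\rho_r=\pi_r/\omega_r$ we also have
\begin{equation}\label{eq:sumq}
\sum_r\rho_rq_r(\xi)\le\lambda^2\sum_s\rho_s|\xi_s|^2 .
\end{equation}
On the variables admissible for $r$, $\sqrt{q_r}$ is a Euclidean norm. By Kirszbraun's theorem \cite{kirszbraun}, a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space. We may therefore redefine the $E_r$ outside $\mathcal S_l$, keeping causality, so that \eqref{eq:q} holds everywhere.

Given positive numbers $d_t$, rescale the input and output by
\begin{equation}\label{eq:scale}
\tilde v_t=d_tv_t,\qquad \tilde z_t=(\rho_t/d_t)z_t ,
\end{equation}
and put $P=(\rho_*/\theta)I$. For arbitrary vectors with $E_*=x^+$ and $E_t=\theta z_t-v_t$, \eqref{eq:sumq} gives
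\begin{align}
\frac1\theta\sum_r\rho_r\bigl(q_r(\xi)-|E_r|^2\bigr)
&\le\lambda^2|x|_P^2-|x^+|_P^2+\sum_t\rho_t\Bigl(2v_t^\top z_t-\theta|z_t|^2-\frac{1-\lambda^2}{\theta}|v_t|^2\Bigr)\notag\\
&\le\lambda^2|x|_P^2-|x^+|_P^2+\psi_\sigma(\tilde V,\tilde Z)-\sigma|\tilde V|^2\label{eq:key}
\end{align}
for all sufficiently small $\sigma>0$. On increments the left side is nonnegative by \eqref{eq:q}, so the rescaled system is a monotone layer.

Now choose the scalings in order. For $\N_1$ take $d_t=1$, and for $\N_{l+1}$ take as input scaling the output scaling of $\N_l$. All intermediate scalings then cancel. The last output scaling is undone by a positive periodic gain. With $F=0$ and no neurons, this gain is a certified layer for small $\sigma$. Take the smallest of the $K+1$ margins.

Claim 2): Apply Lemma~\ref{lem:net} to each $E_r$ on the bounded set of visited points, using only the admissible variables, in coordinates in which $q_r$ is the squared norm. This gives networks $\hat E_r$ with neurons $w^r$. Together with \eqref{eq:scale}, they define a REN of the causal form \eqref{eq:block} through $x^+=\hat E_*$ and $z_t=(v_t+\hat E_t)/\theta$. With the biases removed, \eqref{eq:sos} gives
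\[
q_r(\xi)-|\hat E_r|^2-(w^r)^\top(p^r-w^r)\ge\eta_r|w^r|^2 .
\]
Multiply by $\rho_r/\theta$, sum over $r$ and use \eqref{eq:key}. With $\Lambda=\diag\bigl(\frac{\rho_r}{2\theta}I\bigr)$ we obtain
\[
\Phi\ge(1-\lambda^2)|x|_P^2+\sigma|\tilde V|^2+\sum_r\frac{\rho_r\eta_r}{\theta}|w^r|^2 .
\]
So the layer is certified, and it satisfies \eqref{eq:diss} with the same $P,\lambda,\sigma$ as in Claim 1, whatever the accuracy of the networks. By Lemma~\ref{lem:layer}(3), applied to each layer in turn, the output error tends to zero with the error of the networks, uniformly in time.
\end{proof}

\begin{remark}[Direct parameterization]
The layers just constructed lie in a family with a smooth unconstrained parameterization, as requested in \cite[Problem~2]{zwm}. Let $\theta,\rho_r,d_t,\eta_r$ be exponentials of free variables, and let $U,Y,b$ and the skew matrix $S$ be free in each network. Put $q_r(\xi)=\rho_r^{-1}\sum_s\tau_{rs}\rho_s|\xi_s|^2$, where each column of $\tau$ is a softmax over its admissible entries and one discarded entry. Then \eqref{eq:sumq} holds for some $\lambda<1$, and the proof above shows that every parameter value gives a certified layer.
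\end{remark}

\section{Robust Invertibility and Monotone Factorization}

\subsection{A Lower Gain Bound Implies a Contracting Inverse}
\begin{thm}\label{thm:char}
Under Assumption~\ref{asm}, the following are equivalent.
\begin{enumerate}
\item System \eqref{eq:sys} is robustly invertible.
\item There is $\mu>0$ such that $\|\G_a(\ub')-\G_a(\ub)\|_T\ge\mu\|\ub'-\ub\|_T$ for all $a,\ub,\ub',T$.
\item The inverse \eqref{eq:inv} exists and satisfies Assumption~\ref{asm}, possibly with other constants.
\end{enumerate}
The constants in 3) can be chosen to depend only on $\gamma,\kappa,\alpha,\mu$.
\end{thm}
\begin{proof}
1)$\Rightarrow$2): In \eqref{eq:ri} take $b=a$ and $\Delta\yb=\G_a(\ub')-\G_a(\ub)$.

2)$\Rightarrow$3): The case $T=0$ shows that $h(x,\cdot)$ is injective with closed range. The range is open by invariance of domain, so $h(x,\cdot)$ is a bijection. Moreover $\mu|\Delta u|\le|\Delta y|+\gamma|\Delta x|$, so the maps in \eqref{eq:inv} are globally Lipschitz.

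Take two trajectories of \eqref{eq:inv} with the same input, so that $\G_a(\ub)=\G_{a'}(\ub')$. Then
\[
\mu\|\Delta\ub\|_T\le\|\G_a(\ub')-\G_{a'}(\ub')\|_T\le\frac{\gamma\kappa}{\sqrt{1-\alpha^2}}|\Delta x_0| .
\]
Lemma~\ref{lem:iss} and Young's inequality for convolutions give
\[
\sum_{t\ge0}|\Delta x_t|^2\le\chi^2|\Delta x_0|^2,\qquad \chi=\frac{\kappa}{\sqrt{1-\alpha^2}}\Bigl(1+\frac{\kappa\gamma^2}{\mu(1-\alpha)}\Bigr).
\]
We finish with an argument of Datko type \cite{datko}. By time invariance, $\Sigma_t=\sum_{s\ge t}|\Delta x_s|^2$ satisfies $\Sigma_t\le\chi^2|\Delta x_t|^2$. Hence $\Sigma_{t+1}\le(1-\chi^{-2})\Sigma_t$, and $|\Delta x_t|\le\chi(1-\chi^{-2})^{t/2}|\Delta x_0|$.

3)$\Rightarrow$1): Lemma~\ref{lem:iss} gives $\|\G_a(\ub')-\G_b(\ub)\|_T\le C(|a-b|+\|\Delta\ub\|_T)$, and the same bound for the inverse. To obtain \eqref{eq:ri}, write $\ub=\G_a^{-1}(\G_a(\ub))$ and $\yb=\G_b(\G_b^{-1}(\yb))$.
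\end{proof}

\subsection{Exact Factorization}
A cascade factors its own feedthrough map, so the following static property is unavoidable.

\begin{defn}
The map $h$ has \emph{length $k\ge1$} if
\[
h(x,\cdot)=O\circ g_k(x,\cdot)\circ\cdots\circ g_1(x,\cdot)\qquad\text{for all }x,
\]
where $O$ is an orthogonal matrix, the $g_j:\R^n\times\R^m\to\R^m$ are globally Lipschitz, and $(g_j(x,v')-g_j(x,v))^\top(v'-v)\ge c|v'-v|^2$ for some $c>0$. We do not require $k$ to be minimal.
\end{defn}

\begin{remark}\label{rem:siso}
If $m=1$ and the conditions of Theorem~\ref{thm:char} hold, then $h$ has length one. Indeed, $h(x,\cdot)$ is monotone with difference quotients of magnitude at least $\mu$. Its direction is the sign of the continuous nonvanishing function $h(x,1)-h(x,0)$, and so does not depend on $x$. For any $m$, the polar decomposition shows that $h(x,u)=h_0(x)+Du$ has length one when $h_0$ is Lipschitz and $D$ is invertible.
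\end{remark}

If the layers of a cascade $\hat\G$ have state space $\R^n$, we write $\hat\G_a$ for its input-output map when every layer starts from $a$. We call $\hat\G$ an \emph{$(R,\epsilon)$-approximation} if $\|\hat\G_a(\ub)-\G_a(\ub)\|_\infty\le\epsilon$ for all $|a|\le R$ and $\ub\in\B_R$.

\begin{thm}\label{thm:factor}
Under Assumption~\ref{asm}, the following are equivalent.
\begin{enumerate}
\item System \eqref{eq:sys} is robustly invertible and $h$ has finite length.
\item There is a cascade $\hat\G$ of periodic monotone layers with $\hat\G_a=\G_a$ on $\ell^m$ for all $a\in\R^n$.
\end{enumerate}
They imply the following statement, which in turn implies robust invertibility.
\begin{enumerate}
\setcounter{enumi}{2}
\item There are $K$, $L$ and $\sigma>0$ such that, for all $R,\epsilon>0$, some certified cascade of depth $K$, period $L$ and margin $\sigma$ is an $(R,\epsilon)$-approximation.
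\end{enumerate}
In particular, for $m=1$ each of 2) and 3) is equivalent to robust invertibility.
\end{thm}
\begin{remark}
For length $k$ the proof gives $K=kL+1$, with $L$ as in \eqref{eq:L}. The idea is to turn $\ub$ into $\yb$ one sample per period. An intermediate signal drives the inverse dynamics during the first part of each period and the forward dynamics during the rest. Every layer can therefore reconstruct the true state, and it contracts if the period is long.
\end{remark}
\begin{proof}
If 2) or 3) holds, Lemma~\ref{lem:layer}(2) gives condition 2) of Theorem~\ref{thm:char} with $\mu=(\sigma/2)^K$. In case 3) we truncate the inputs after time $T$, take $R$ large and let $\epsilon\to0$. If 2) holds, evaluating the cascade at $t=0$ shows that $h$ has length $K$, by Lemma~\ref{lem:layer}(1). The last assertion will follow from Remark~\ref{rem:siso}. It remains to derive 2) and 3) from 1).

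\emph{Constants.} Replacing $h$ by $O^\top h$, assume $O=I$. Put $\phi_0(x,u)=u$ and $\phi_j(x,u)=g_j(x,\phi_{j-1}(x,u))$, so that $\phi_k=h$. Each $\phi_j(x,\cdot)$ is a bijection, and its inverse is globally Lipschitz in both arguments. We can therefore define globally Lipschitz maps $f_j$ by
\begin{equation}\label{eq:fj}
f_j\bigl(x,\phi_j(x,u)\bigr)=f(x,u).
\end{equation}
Here $f_0=f$, and $f_k$ is the state map of \eqref{eq:inv}. Using Theorem~\ref{thm:char}, enlarge $\gamma,\kappa,\alpha$ so that \eqref{eq:sys} and \eqref{eq:inv} both satisfy Assumption~\ref{asm} and all $f_j,g_j$ obey its Lipschitz bound. Note that $c\le\gamma$. Put $\theta=c/\gamma^2\le1$ and $\delta=c^2/(2\gamma^2)\le\frac12$. For fixed $x$ we have $|\theta\Delta g_j-\Delta v|^2\le(1-c^2/\gamma^2)|\Delta v|^2$. Since $\theta\gamma\le1$, in general
\begin{equation}\label{eq:active}
|\theta\Delta g_j-\Delta v|\le(1-\delta)|\Delta v|+|\Delta x| .
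\end{equation}
Choose $L$ such that
\begin{equation}\label{eq:L}
\epsilon_L:=\gamma\kappa^2\alpha^{L-1}<\delta/2 .
\end{equation}

\emph{Factors.} For $0\le i<L$ and $1\le j\le k$, define an $L$-periodic system $\N_{i,j}$ as follows. Starting from $x_0=x$, it computes $x_{t+1}$ from $(x_t,v_t)$ by $f_k$ if $t<i$, by $f_{j-1}$ if $t=i$, and by $f_0$ if $t>i$. It sets $x^+=x_L$, $z_i=g_j(x_i,v_i)$, and $z_t=v_t$ for $t\ne i$.

Take any trajectory of \eqref{eq:sys}, and start $\N_{i,j}$ from the same state. By \eqref{eq:fj}, on each block it reproduces the states of that trajectory and maps
\[
\bigl(y_0,\dots,y_{i-1},\phi_{j-1}(x_i,u_i),u_{i+1},\dots,u_{L-1}\bigr)\ \mapsto\ \bigl(y_0,\dots,y_{i-1},\phi_{j}(x_i,u_i),u_{i+1},\dots,u_{L-1}\bigr).
\]
So the $kL$ systems, applied in lexicographic order of $(i,j)$ and all started from $a$, compose to $\G_a$.

\emph{Dominance.} For $t\ne i$ we have $E_t=(\theta-1)v_t$, so row $t$ of $\Gamma$ needs only the diagonal entry $1-\theta$. The entries of rows $*$ and $i$ in the columns $t\ne i$ can be taken finite by the Lipschitz bounds. They do not affect the spectrum, since $\Gamma$ is block triangular. By contraction of $f_k$ and $f_0$ and by \eqref{eq:active}, the remaining diagonal block, with indices $(*,i)$, can be taken to be
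\[
\Gamma_0=\begin{bmatrix}\epsilon_L&\gamma\kappa\alpha^{L-1-i}\\ \kappa\alpha^i&1-\delta\end{bmatrix}.
\]
Its diagonal entries are below one, and $\det(I-\Gamma_0)=(1-\epsilon_L)\delta-\epsilon_L>0$ by \eqref{eq:L}. So its spectral radius is below one, and $\N_{i,j}$ is dominant on the whole space. Proposition~\ref{prop:tool}, applied to the family of all trajectories, gives 2) and 3).
\end{proof}

\section{Depth Independent of the Dynamics}
The depth in Theorem~\ref{thm:factor} grows with the time constant of the system. On bounded signals this dependence can be removed.

\begin{thm}\label{thm:three}
Let \eqref{eq:sys} satisfy Assumption~\ref{asm} and be robustly invertible, let $h$ have length $k$, and let $R>0$.
\begin{enumerate}
\item For every $\epsilon>0$, some certified cascade of $2k+1$ periodic layers is an $(R,\epsilon)$-approximation.
\item If $f$ and $h$ are $C^1$, some cascade $\hat\G$ of $2k+1$ periodic monotone layers satisfies $\hat\G_a=\G_a$ on $\B_R$ for all $|a|\le R$. The period and margin in 1) can then be chosen independently of $\epsilon$.
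\item For $m=1$ the depth in 1) and 2) can be taken to be three, and this is optimal. Specifically, let $\G$ be the filter $(1+\frac45z^{-1})^4$ started at rest. There is $c_0>0$ such that every cascade $\hat\G$ of depth at most two satisfies
\[
\sup_{\ub\in\B_R}\|\hat\G(\ub)-\G(\ub)\|_\infty\ge c_0R,
\]
whatever its period, state dimensions, margins and initial states.
\end{enumerate}
\end{thm}
\begin{remark}
In the three-layer case only two layers have dynamics, and the third is a periodic gain. Claim 1 applies, for instance, to scalar BiLipRENs of any depth. Without smoothness, the period and margin that we obtain at depth $2k+1$ depend on $\epsilon$.
\end{remark}
\begin{proof}
We keep $O=I$ and the quantities $\phi_j,f_j,\gamma,\kappa,\alpha,\theta,\delta$ of the previous proof. Let $R_1$ bound all states of \eqref{eq:sys} for $|a|\le R$ and $\ub\in\B_R$. Integers $0<W<L$ will be chosen below, and $C$ denotes constants independent of them. Time is counted from the start of a block.

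\emph{The first $k$ factors.} Within a block, let $\tilde x_t$ and $\tilde y_t$ be the state and output of \eqref{eq:sys} with input $u$ and $\tilde x_0=0$. For $1\le j\le k$, let $\N_j$ be the following system with $F=0$. It starts from $\tilde x_0=0$ in each block. For $t<W$ it updates $\tilde x$ by $f_0$ and copies its input. For $t\ge W$ it updates $\tilde x$ by $f_{j-1}$ and outputs $g_j(\tilde x_t,v_t)$. By \eqref{eq:fj}, $\N_k\circ\cdots\circ\N_1$ maps each input block to
\begin{equation}\label{eq:z}
Z=(u_0,\dots,u_{W-1},\tilde y_W,\dots,\tilde y_{L-1}).
\end{equation}
By \eqref{eq:active}, $\N_j$ admits a triangular $\Gamma$ with diagonal entries $0$, $1-\theta$ and $1-\delta$. So it is dominant on the whole space.

Claim 1): Take $L=2W$. For $1\le j\le k$, define $\N_{k+j}$ as follows. For $t<W$ it runs $f_{j-1}$ from its state and outputs $g_j(x_t,v_t)$. It copies the last $W$ samples. Its next state is the state reached from zero under $f_k$ with inputs $v_W,\dots,v_{L-1}$. In the order $W,\dots,L-1,*,0,\dots,W-1$ it admits a triangular $\Gamma$ with diagonal entries $1-\theta$, $0$ and $1-\delta$. So it too is dominant on the whole space.

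Started from $a$, these $k$ systems share the same state $\hat x$ in every block, since they receive the same last $W$ samples. The output of $\N_{2k}\circ\cdots\circ\N_1$ is therefore $\tilde y_t$ for $t\ge W$, and for $t<W$ it is the response of \eqref{eq:sys} to $u$ from $\hat x$. For $t\ge W$, contraction gives $|\tilde y_t-y_t|\le\gamma\kappa\alpha^WR_1$. The true state $x_L$ is reached from $x_W$ under $f_k$ with inputs $y_W,\dots,y_{L-1}$. Lemma~\ref{lem:iss} for \eqref{eq:inv} thus gives $|\hat x^+-x_L|\le C\alpha^W$. In the first block $\hat x$ is exact. Hence the output error is at most $C\alpha^W$ at all times. Fix $W$ so that this is below $\epsilon/2$. All states and signals are uniformly bounded, and Proposition~\ref{prop:tool} proves the claim.

Claim 2): We now use different systems $\N_{k+j}$, whose state $x$ is the true state at the start of the block. The map \eqref{eq:z} is a causal bijection of $\R^{mL}$ with a causal inverse. The system $\N_{k+1}$ recovers $u$ from $Z$ and runs \eqref{eq:sys} from $x$. It outputs $g_1(x_t,u_t)$ for $t<W$ and $y_t$ for $t\ge W$, and sets $x^+=x_L$. For $2\le j\le k$, the system $\N_{k+j}$ runs $f_{j-1}$ and outputs $g_j(x_t,v_t)$ for $t<W$, runs $f_k$ and copies its input for $t\ge W$, and sets $x^+=x_L$. By \eqref{eq:fj}, $\N_{2k}\circ\cdots\circ\N_1=\G_a$ exactly.

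We show that $\N_{k+1}$ is dominant on the set $\mathcal S$ of pairs $(x,Z)$ that arise from $|x|\le R_1$ and $|u_t|\le R$. The state $\tilde x$ is obtained from $Z$ by $f_0$ before time $W$ and by $f_k$ afterwards, and $u_t=h^{-1}(\tilde x_t,z_t)$ for $t\ge W$. Lemma~\ref{lem:iss}, applied on the two intervals, gives
\begin{equation}\label{eq:uz}
|\Delta u_t|\le C\sum_{s\le t}\alpha^{t-s}|\Delta z_s| .
\end{equation}
Fix $\alpha<\beta<b<1$ and let $\epsilon_2>0$. On $\mathcal S$, the states $x_t$ and $\tilde x_t$ lie in a compact set independent of $W$ and $L$, and $|x_t-\tilde x_t|\le\kappa\alpha^tR_1$. Also $\|\partial y_t/\partial x\|\le\gamma\kappa\alpha^t$. Apply Lemma~\ref{lem:close} to the constant family, and integrate along segments in the convex set $|x|\le R_1$, $|u_t|\le R$. This gives $W$, independent of $L$, such that
\begin{equation}\label{eq:small}
|\Delta(y_t-\tilde y_t)|\le\epsilon_2\Bigl(\beta^t|\Delta x|+\sum_{s\le t}\beta^{t-s}|\Delta u_s|\Bigr)\qquad(t\ge W).
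\end{equation}
For $t\ge W$ we have $E_t=(\theta-1)z_t+\theta(y_t-\tilde y_t)$. Combine \eqref{eq:iss}, \eqref{eq:active}, \eqref{eq:uz} and \eqref{eq:small}, using $\sum_{r=s}^t\beta^{t-r}\alpha^{r-s}\le\beta^{t-s}/(1-\alpha/\beta)$. With $C$ independent of $\epsilon_2$ as well, we obtain
\begin{align*}
|\Delta E_t|&\le(1-\delta)|\Delta z_t|+C\Bigl(\beta^t|\Delta x|+\sum_{s<t}\beta^{t-s}|\Delta z_s|\Bigr)&&(t<W),\\
|\Delta E_t|&\le(1-\theta)|\Delta z_t|+C\epsilon_2\Bigl(\beta^t|\Delta x|+\sum_{s\le t}\beta^{t-s}|\Delta z_s|\Bigr)&&(t\ge W),\\
|\Delta E_*|&\le C\Bigl(\beta^L|\Delta x|+\sum_{s<L}\beta^{L-s}|\Delta z_s|\Bigr).
\end{align*}
Let $\Gamma$ be the matrix of these coefficients. For $\Omega\ge1$ put $\omega_*=1$ and $\omega_t=b^t\Omega^{1+\min(t,W)}$. Then $\beta^t\le\omega_t/\Omega$. We have $\omega_s\le b^{s-t}\omega_t$ for $s\le t$, and $\omega_s\le b^{s-t}\omega_t/\Omega$ for $s<t<W$. With $C'=C\bigl(1+(1-\beta/b)^{-1}\bigr)$ it follows that
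\[
\frac{(\Gamma\omega)_r}{\omega_r}\le
\begin{cases}
1-\delta+C'/\Omega,&0\le r<W,\\
1-\theta+C'\epsilon_2,&W\le r<L,\\
C'b^L\Omega^{W+1},&r=*.
\end{cases}
\]
Choose $\epsilon_2<\theta/C'$, which fixes $W$. Then choose $\Omega>C'/\delta$, and finally $L$ large. All three bounds are now below one, and hence so is the spectral radius of $\Gamma$.

For $\N_{k+j}$ with $j\ge2$, the rows $t\ge W$ of $\Gamma$ need only the diagonal entry $1-\theta$. In the principal submatrix indexed by $*,0,\dots,W-1$, the rows $t<W$ do not depend on $L$, and row $*$ tends to zero as $L\to\infty$ by contraction of $f_k$. The limit is triangular with diagonal entries $0$ and $1-\delta$. So these systems are dominant on the whole space for large $L$, and Proposition~\ref{prop:tool} proves the claim.

Claim 3): Three layers suffice by Remark~\ref{rem:siso}. The filter $\G$ is stable with a stable inverse, so it satisfies the hypotheses of 1) and 2). The operator $\A=\G+\frac14I$ multiplies the generating function $\sum_tu_t\zeta^t$ by
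\[
(1+\tfrac45\zeta)^4+\tfrac14,
\]
whose zeros are $\frac58(-1\pm i)$ and $\frac58(-3\pm i)$. None lies on the unit circle, so the reciprocal has an absolutely summable Laurent series there. The zero $\zeta_0=\frac58(-1+i)$ lies inside the circle. Hence, for some $C_1\ge1$ and all bounded $\ub$,
\begin{equation}\label{eq:zero}
\|\ub\|_\infty\le C_1\|\A\ub\|_\infty,\qquad \sum_t\zeta_0^t(\A\ub)_t=0 .
\end{equation}
Put $r=R/(4C_1)$ and suppose that $\hat\G$ has error $\epsilon\le r$ on $\B_R$. It suffices to show that $\epsilon\ge(1-|\zeta_0|)r$.

The identity is a monotone layer, so we may assume that the depth is two. If $O=-1$, then $\hat\G(\ub)_0$ decreases in $u_0$ while $\G(\ub)_0=u_0$, which forces $\epsilon\ge R$. So $O=1$, and after absorbing the bias $\hat\G=\M_2\circ\M_1$. Then
\[
\hat\A:=\hat\G+\tfrac14I=\bigl(\M_2+\tfrac14\M_1^{-1}\bigr)\circ\M_1 .
\]
The factor in parentheses is a monotone layer. To see this, add \eqref{eq:diss} for $\M_2$ to one quarter of \eqref{eq:diss} for $\M_1^{-1}$, and use $|y+\frac14u|^2\le\frac54(|y|^2+\frac14|u|^2)$. By Lemma~\ref{lem:layer}, $\hat\A$ is a bijection whose inverse is Lipschitz for $\|\cdot\|_\infty$.

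Let $\yb^\star=(r,0,0,\dots)$ and $\ub(s)=\hat\A^{-1}\bigl((1-s)\hat\A(0)+s\yb^\star\bigr)$ for $s\in[0,1]$. This path is continuous for $\|\cdot\|_\infty$ and starts at $0$, and $\|\hat\A(0)\|_\infty\le\epsilon\le r$. As long as $\ub(s)\in\B_R$, \eqref{eq:zero} gives $\|\ub(s)\|_\infty\le C_1(r+\epsilon)\le R/2$. So the path never leaves $\B_R$, and $\|\A\ub(1)-\yb^\star\|_\infty\le\epsilon$. The second relation in \eqref{eq:zero} now gives $r\le\epsilon/(1-|\zeta_0|)$.
\end{proof}

\section{Universality of the Time-Invariant BiLipREN}
For smooth systems we can dispense with both periodicity and the hypothesis on $h$. The depth then depends on the system and on the input amplitude. Under Assumption~\ref{asm}, some iterate of $f(\cdot,0)$ is a strict contraction, so $f(\cdot,0)$ has a unique fixed point $\bar x$.

\begin{thm}\label{thm:ti}
Let \eqref{eq:sys} satisfy Assumption~\ref{asm} and be robustly invertible, with $f,h$ of class $C^1$ and $m$ arbitrary. For every $R>0$ there is $K$ with the following property. For every $\epsilon>0$ there is a $K$-layer BiLipREN $\hat\G$, with time-invariant certified layers of margin $\frac34$ and zero initial states, such that $\|\hat\G(\ub)-\G_{\bar x}(\ub)\|_\infty\le\epsilon$ on $\B_R$.
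\end{thm}
\begin{proof}
Shift the state so that $\bar x=0$, and move $h(0,0)$ into the bias of $\Oc$, so that $h(0,0)=0$.

\emph{A path of systems.} As in \cite{bel}, consider first $f(sx,su)/s$ and $h(sx,su)/s$ for $s\in(0,1]$. At $s=0$ use the limit $x^+=Ax+Bu$, $y=C_0x+Du$. All these systems satisfy Assumption~\ref{asm} and condition 2) of Theorem~\ref{thm:char} with the same constants. So their inverses satisfy Assumption~\ref{asm} with common constants. Next replace $(A,B)$ by $(rA,rB)$, with $r$ decreasing from $1$ to $0$. This multiplies both $A$ and the inverse state matrix $A-BD^{-1}C_0$ by $r$, so the contraction estimates persist. Finally write $D=OD_0$ with $O$ orthogonal and $D_0\succ0$, and move $D_0$ linearly to $I$.

Reversed and reparameterized, these three pieces form a path $(f^s,h^s)$, $s\in[0,1]$, whose values and Jacobians are jointly continuous. Its members vanish at the origin, and they and their inverses satisfy Assumption~\ref{asm} with common $\gamma,\kappa,\alpha$. The responses $\G^s$ from zero state satisfy $\G^0=O$ and $\G^1=\G_{\bar x}$.

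\emph{Near-identity factors.} Fix $\beta\in(\alpha,1)$ and $\epsilon_2>0$. For inputs in $\B_R$, all trajectories lie in one compact set $\mathcal K$. By \eqref{eq:iss}, the states of members $s$ and $s'$ differ by at most $\frac{\kappa}{1-\alpha}\sup_{\mathcal K}|f^{s'}-f^s|$. By Lemma~\ref{lem:close} there is therefore $K$ such that, for $s=(l-1)/K$, $s'=l/K$ and $1\le l\le K$,
\[
|\Delta(\G^{s'}-\G^s)(\ub)_t|\le\epsilon_2\sum_{r\le t}\beta^{t-r}|\Delta u_r|\qquad\text{on }\B_R .
\]
Let $\Pi$ project each sample onto the ball of radius $R$, and put $\E_l=(\G^{s'}-\G^s)\circ\Pi\circ(\G^s)^{-1}$. Then $(I+\E_l)\circ\G^s=\G^{s'}$ on $\B_R$, so
\begin{equation}\label{eq:tifact}
\G_{\bar x}=(I+\E_K)\circ\cdots\circ(I+\E_1)\circ O\qquad\text{on }\B_R .
\end{equation}
Put $b_j=(1-\beta)\beta^j$, and extend signals by zero to negative times. Apply Lemma~\ref{lem:iss} to $(\G^s)^{-1}$. If $\epsilon_2$ is small enough, depending only on $\gamma,\kappa,\alpha,\beta$, we obtain for all inputs
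\begin{equation}\label{eq:third}
|\Delta\E_l(\vb)_t|\le\tfrac13\sum_{j\ge0}b_j|\Delta v_{t-j}| .
\end{equation}
This fixes $K$, independently of $\epsilon$.

\emph{Certified layers.} Each $\E_l$ is causal and commutes with the delay. Setting the samples before time $t-J$ to zero, with $J\ge1$, therefore turns $\E_l(\vb)_t$ into a function $e(v_t,\dots,v_{t-J})$ that does not depend on $t$. By \eqref{eq:third}, the resulting change is at most $\frac13\beta^{J+1}\|\vb\|_\infty$, and $|\Delta e|^2\le\frac19\sum_{j\le J}b_j|\Delta v_{t-j}|^2$. The intermediate signals in \eqref{eq:tifact} are uniformly bounded. By Lemma~\ref{lem:net}, we can approximate $e$ on the corresponding bounded set by a network $\hat e$ whose bias-free part satisfies
\[
\tfrac19\sum_{j\le J}b_j|v_{t-j}|^2-|\hat e|^2-w^\top(p-w)\ge\eta|w|^2 .
\]
Consider the REN with state $x=(v_{t-1},\dots,v_{t-J})$ and output $z_t=v_t+\hat e$. Let $\Lambda=\frac12I$, and let $P$ be block diagonal with $j$th block $\frac14\sum_{i=j}^Jb_iI$. Since $\sum_jb_j=1$,
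\[
|x|_P^2-|x^+|_P^2+\tfrac14|v_t|^2\ge\tfrac14\sum_{j\le J}b_j|v_{t-j}|^2 .
\]
Also $\psi_{3/4}(v_t,z_t)\ge\frac14|v_t|^2-|z_t-v_t|^2$. Adding the last three inequalities gives
\[
\Phi\ge\tfrac5{36}\sum_{j\le J}b_j|v_{t-j}|^2+\eta|w|^2,
\]
so the layer is certified with margin $\frac34$. It is $\frac43$-Lipschitz for $\|\cdot\|_\infty$. If each layer is within $\epsilon'$ of $I+\E_l$ on the signals occurring in \eqref{eq:tifact}, the total error is thus at most $K(4/3)^K\epsilon'$. Taking $J$ large and the networks accurate makes this smaller than $\epsilon$. Conjugating the layers by $O$ gives the form \eqref{eq:cascade}.
\end{proof}

\begin{remark}
The inverses converge as well. In Theorem~\ref{thm:factor}(3), Theorem~\ref{thm:three}(2) and Theorem~\ref{thm:ti}, the inverse layers are Lipschitz for $\|\cdot\|_\infty$ with constants independent of $\epsilon$. In the first two cases this follows from Lemma~\ref{lem:layer}, and in the third the constant is $\frac32$. Hence the model reconstructs the input of the true system: $\|\hat\G^{-1}(\G(\ub))-\ub\|_\infty\le C\epsilon$ on $\B_R$, with $C$ independent of $\epsilon$.
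\end{remark}

\section{Illustrative Examples}

\subsection{What Periodicity Gains}
Let $\bm G_N(z)=(1+\frac45z^{-1})^N$. Suppose that, for small inputs, it equals a cascade of $K$ time-invariant $C^1$ monotone layers started at the zero-input equilibrium. The linearized layers satisfy \eqref{eq:diss}, so their transfer functions are stable and have positive real part on the unit circle. Their phases vanish at $z=1$ and stay in $(-\pi/2,\pi/2)$. The continuous phase of $\bm G_N$ is their sum, and it reaches $N\arcsin\frac45>N\pi/4$. Hence $K>N/2$. By Theorem~\ref{thm:three}, three periodic layers represent $\bm G_N$ exactly on any $\B_R$, for every $N$.

\subsection{Why the Feedthrough Condition Is Needed}
Identify $\R^2$ with $\mathbb C$, and consider the static map $h(u)=ue^{i\log|u|}$ with $h(0)=0$. This logarithmic spiral is a standard test case for factorization \cite{freedmanhe}. It is Lipschitz, and so is its inverse $ye^{-i\log|y|}$, so it is robustly invertible. Suppose it had length $k$. For $r>0$, consecutive vectors in the list $\phi_j(r)-\phi_j(0)$, $0\le j\le k$, would have positive inner products. A continuous argument of $h(r)$ would then stay in an interval of length $k\pi$. But this argument is $\log r$. So for $m=2$ robust invertibility alone does not imply a global exact factorization.

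\section{Conclusion}
For contracting, globally Lipschitz systems with scalar signals, the sufficient conditions of Zhang, Wang and Manchester become a characterization of robust invertibility once they are applied to cascades of periodic layers. On bounded signals the optimal depth is three. The characterization extends to vector signals when the feedthrough has finite length, and for smooth systems the time-invariant BiLipREN is already universal on bounded inputs.

Our constructions use numbers of neurons given by covering arguments, and their certified bi-Lipschitz bounds may be much weaker than the true ones. We do not know whether Theorem~\ref{thm:ti} holds without smoothness, or whether the global factorization of Theorem~\ref{thm:factor} is possible at a depth that depends only on $k$.

\end{document}
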